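# A unique measure of distinguishability between quantum stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence rates express how fast two stochastic processes can be told apart as their outputs accumulate. Yang, Binder, Gu and Elliott listed five requirements for such a measure, and proposed a scaling law as a sufficient condition for meeting them. Here we determine all measures that meet these requirements and cannot be increased by processing the output. For ergodic quantum processes with finite memory there is exactly one, up to a choice of units: the fidelity divergence rate. We find its optimal Hölder exponent and show how to approximate it by an eigenvalue. For classical hidden Markov models alone, the jointly continuous measures are precisely the continuous, monotone, homogeneous functions of the Rényi divergence rates.

---

Is there one right way to say how different two processes are? If there are several, can they all be listed? These questions arise whenever a model is scored against its target, be it a hidden Markov model (HMM) fitted to data or a quantum simulator with a truncated memory. A score that jumps under an arbitrarily small change of parameters is of little use, and so is one that can be inflated by reformatting the data.

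Yang, Binder, Gu and Elliott [1] set out five requirements for such a score, and associated a *divergence rate* with each distance $D$ between distributions. Their Theorem 1 states that the requirements hold if $D\sim1-\alpha e^{-\eta L}$ on sequences of length $L$. They applied it to the co-emission divergence rate (CDR) of HMMs, and to the fidelity divergence rate (FDR) of unifilar HMMs.

More is known about particular rates. Rényi rates exist for HMMs under regularity conditions [2], and distinguishable HMMs separate exponentially fast [3]. Continuity and computability of the classical FDR follow from results on matrix pressure [4, 5]. For quantum processes, existence of Rényi rates follows from a factorisation inequality [6], and the FDR is used to assess compressed models [7]. Tensor network methods evaluate or bound fidelities at finite length [8, 9]. On the axiomatic side, additive divergences between classical distributions have been classified, and they form an infinite-dimensional family [10]. These works do not determine which measures on processes meet the requirements. Nor, to our knowledge, has the FDR been shown to be continuous for general quantum processes with finite memory.

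In this Letter, we replace the sufficient condition of Ref. [1] by a necessary and sufficient one, covering every measure that respects data processing. We assume no scaling law, no unifilarity and no additivity over different processes, and we allow both the memory and the outputs to be quantum.

A *model* is a quantum channel from a memory $\mathbb C^n$ to an output $\mathbb C^d$ together with the memory. It is *irreducible* if the induced evolution of the memory has exactly one stationary state $\pi$, and $\pi$ is positive definite. Running it $L$ times from $\pi$ gives a state $\rho_L$ of $L$ outputs. By a *process* $\mathcal P$ we mean the sequence $(\rho_L)$ of an irreducible model. These are the ergodic finitely correlated states [11]. They include the outputs of all irreducible finite HMMs, for which $\rho_L$ is diagonal. We write $\sigma_L$, $m$ and $\tilde\pi$ for the corresponding data of a second process $\mathcal Q$.

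A measure $R(\mathcal P,\mathcal Q)$ is defined on all pairs with a common output space, and may be infinite. The requirements of Ref. [1] are:

1. *Non-negativity.*
2. *Symmetry.*
3. *Identity of indiscernibles*: $R$ vanishes exactly when $\mathcal P=\mathcal Q$.
4. *Model-independence*: $R$ is a function of the output states.
5. *Continuity*: with one process fixed, $R\in[0,\infty]$ is continuous in the irreducible model of the other.

We add one more:

6. *Data processing*: let $a,b$ be positive integers. If, for every sufficiently large $k$, one channel takes $\rho_{ak}$ to $\rho'_{bk}$ and $\sigma_{ak}$ to $\sigma'_{bk}$, then $aR(\mathcal P,\mathcal Q)\ge bR(\mathcal P',\mathcal Q')$.

This says that $R$ counts distinguishability per output, and that an observer ignorant of the source cannot create more of it.

Recall that the divergence rate of a distance $0\le D\le1$ is
$$R_D(\mathcal P,\mathcal Q)=\limsup_{L\to\infty}\,-\frac1{2L}\log\left[1-D(\rho_L,\sigma_L)^2\right].$$
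Logarithms are binary, and we take the upper limit so that $R_D$ is always defined. If $D$ is *contractive*, meaning that no channel increases it, then $R_D$ obeys requirement 6.

Natural candidates fail these tests. The CDR between the memoryless sources $(\frac12,\frac12)$ and $(1,0)$ is $\frac14$. Splitting the second symbol into $h$ equally likely variants is reversible, yet lowers the CDR to $\frac14\log(1+1/h)$. Thus the CDR violates requirement 6. The total variation rate violates requirement 5, even along a family of Markov chains whose members all obey the scaling law above (Supplementary Information E). Scaling by itself does not control how $\eta$ depends on the processes.

Now let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ be the fidelity, and put $F_L=F(\rho_L,\sigma_L)$. The Bures distance $\sqrt{1-F}$ gives the FDR,
$$R_F(\mathcal P,\mathcal Q)=-\lim_{L\to\infty}\frac1{2L}\log F_L .$$

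**Theorem 1.** *A measure $R$ satisfies requirements 1–6 if and only if $R=cR_F$ for a constant $0<c<\infty$.*

The proof is in Supplementary Information C. Its central step concerns memoryless processes. Write $r(\rho,\sigma)$ for the value of $R$ on the pair $(\rho^{\otimes L})$, $(\sigma^{\otimes L})$.

**Lemma 1.** *If $R$ satisfies requirements 5 and 6, then $F(\rho',\sigma')>F(\rho,\sigma)$ implies $r(\rho',\sigma')\le r(\rho,\sigma)$.*

The idea is that a classical source can imitate a source of nearly pure states whose phases are set by a hidden, slowly changing label. An arbitrarily small perturbation imprints the label on the output. A measurement can then narrow the label down to two candidates without error. Continuity therefore forces the classical source to be as distinguishable as the pure one, for which only the overlap matters.

**Corollary 1.** *The divergence rate of a contractive distance satisfies requirements 1–5 if and only if it is a positive multiple of the FDR. In particular, the rates of the trace distance and of the quantum Hellinger distance $(1-\mathrm{Tr}\sqrt\rho\sqrt\sigma)^{1/2}$ are discontinuous.*

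The Bures and Hellinger distances agree on classical processes, but only the former gives a continuous rate on quantum ones.

The existence half of Theorem 1 holds in a sharp quantitative form. Put $N=nm$, $C_N=3N^{7/2}$ and $\lambda=2^{-2R_F}$. Let $V,W$ be isometric dilations of the two models, and let $\pi_{\min},\tilde\pi_{\min}$ be the least eigenvalues of their stationary states.

**Theorem 2.** *The limit defining $R_F$ exists. If $\lambda=0$ then $F_N=0$. Otherwise, for all $L\ge1$,*
$$\frac{\sqrt{\pi_{\min}\tilde\pi_{\min}}}{N}\,\lambda^L\le F_L\le C_N^N\left(\frac L\lambda\right)^{N-1}\lambda^L.\tag{1}$$
*For a second pair of irreducible models with dilations $V',W'$ of the same dimensions,*
$$|\lambda-\lambda'|\le C_N\left(\|V-V'\|_\infty+\|W-W'\|_\infty\right)^{1/N}.\tag{2}$$
*The exponents $N-1$ and $1/N$ are optimal for every $n$ and $m$.*

Equation (2) involves no mixing time and no smallest transition probability. The representation behind it also gives a way to evaluate the FDR without unifilarity.

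**Corollary 2.** *For each $\ell\ge1$ one can construct an $N^2\times N^2$ matrix whose spectral radius $\mu$ vanishes if $R_F=\infty$, and otherwise satisfies*
$$\left|R_F+\frac{\log\mu}{4\ell}\right|\le\frac{\log 2N}{2\ell}.$$
*The construction solves $O(N^4\log 2J)$ semidefinite programs with matrices of size $O(J)$, where $J=N^2d^\ell$.*

For additive error $\varepsilon$ we may take $J\le dN^2(2N)^{(\log d)/(2\varepsilon)}$. At fixed $d$ and $\varepsilon$, this is polynomial in the memory dimensions.

Finally, we return to the classical setting of Ref. [1], where the answer is different. Define the *profile* of two classical processes by
$$E(s)=-\lim_{L\to\infty}\frac1L\log\sum_{|w|=L}P(w)^sQ(w)^{1-s},\qquad0<s<1.$$
This is $1-s$ times the Rényi divergence rate of order $s$.

**Theorem 3.** *Restrict to irreducible finite HMMs and classical channels. A non-negative measure $R$ is jointly continuous in the two models and obeys requirement 6 if and only if $R=G(E)$, where $G$ is a function on profiles such that*

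*(i) $aE\ge bE'$ implies $aG(E)\ge bG(E')$ for positive integers $a,b$;*

*(ii) $E_j\to E$ pointwise implies $G(E_j)\to G(E)$.*

Requirement 2 then says that $G$ is invariant under $s\mapsto1-s$. Since $E(\frac12)=2R_F$, requirement 3 says that $G$ vanishes at the zero profile and nowhere else. Thus $E(\frac14)+E(\frac34)$ satisfies all six requirements classically. By Theorem 1, none of its extensions to quantum processes does.

Irreducibility cannot be dropped from requirement 5. Let $\mathcal P$ be the Markov chain with transitions $0\to1$ of probability $\delta$ and $1\to0$ of probability $\frac12$, and let $\mathcal Q$ always emit $1$. Then $R_F=\frac14$ for $\delta>0$, while $R_F=\infty$ at the reducible point $\delta=0$. By Theorem 1, every measure meeting the requirements shares this jump.

In summary, continuity and data processing single out the FDR among all measures on quantum processes with finite memory, while on classical processes they leave a family that we have described completely. This justifies the use of the FDR as a figure of merit for quantum model reduction [7]. We have not settled whether it can be approximated for quantum outputs in time polynomial in both $N$ and $1/\varepsilon$.

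### References

[1] C. Yang, F. C. Binder, M. Gu and T. J. Elliott, arXiv:1909.08366 (version of September 2019).
[2] C.-D. Fuh, S.-C. Fuh, Y.-C. Liu and C.-J. Wang, arXiv:2106.01645.
[3] S. Kiefer and A. P. Sistla, *Distinguishing hidden Markov chains*, Proc. LICS (2016).
[4] D.-J. Feng and P. Shmerkin, Geom. Funct. Anal. **24**, 1101 (2014).
[5] I. D. Morris, arXiv:1507.00642.
[6] F. Hiai, M. Mosonyi and T. Ogawa, arXiv:0706.2141.
[7] R. Sundar and T. J. Elliott, arXiv:2601.16126.
[8] M. Hauru and G. Vidal, arXiv:1807.01640.
[9] Y. Liu and Y. Zou, arXiv:2601.13333.
[10] X. Mu, L. Pomatto, P. Strack and O. Tamuz, Econometrica **89**, 475 (2021).
[11] M. Fannes, B. Nachtergaele and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992).
[12] A. Uhlmann, Rep. Math. Phys. **9**, 273 (1976).
[13] C. A. Fuchs and C. M. Caves, Open Syst. Inf. Dyn. **3**, 345 (1995).
[14] M. J. Colbrook and G. Stepaniants, arXiv:2611.40370, Theorems 2.1 and 2.3.
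[15] J. Epperlein and F. Wirth, *The joint spectral radius is pointwise Hölder continuous*, arXiv:2311.18633.
[16] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals* (Longman, 1989).
[17] B. Awerbuch and R. Kleinberg, J. Comput. Syst. Sci. **74**, 97 (2008).
[18] V. Blondel and Yu. Nesterov, arXiv:math/0407485.
[19] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help* (2025).
[20] N. Johnston, B. Lovitz, V. Russo and J. Sikora, arXiv:2510.20789.
[21] M. Dalai, F. Girardi and L. Lami, arXiv:2601.09786.
[22] M. Mosonyi, Z. Szilágyi and M. Weiner, IEEE Trans. Inf. Theory **68**, 1032 (2022).
[23] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Ch. 11.

---

# Supplementary Information

Section A writes the fidelity as the norm of a tensor product. Section B derives the quantitative results, and Section C proves uniqueness. Section D treats classical processes, and Section E works out the total variation example.

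## A: Tensor representation of the fidelity

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The fidelity is continuous, multiplicative under tensor products, and monotone in the operator order. It never decreases under a channel, and polar decomposition gives $F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$. We use two further facts.

- **(U)** If unit vectors satisfy $|\langle\psi|\phi\rangle|\le F(\rho,\sigma)$, then some channel takes $\psi$ to $\rho$ and $\phi$ to $\sigma$. Indeed, $\rho$ and $\sigma$ have purifications with overlap $F(\rho,\sigma)$ [12]. Attach ancillas to make the overlap exactly $\langle\psi|\phi\rangle$. Families of vectors with equal Gram matrices are related by an isometry, and a partial trace completes the channel.
- **(M)** For any $\rho,\sigma$, some measurement has outcome distributions of fidelity exactly $F(\rho,\sigma)$ [13].

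An *array* is a square matrix whose entries are themselves matrices of a common shape. Ordinary matrices are arrays with $1\times1$ entries. We multiply and norm arrays by
$$(MM')_{ab}=\sum_cM_{ac}\otimes M'_{cb},\qquad\|M\|=\max_b\sum_a\|M_{ab}\|_1 .$$
This norm is submultiplicative. Hence $\lambda(M):=\lim\|M^L\|^{1/L}$ exists, and $\|M^L\|\ge\lambda(M)^L$.

The dilation $V$ maps the memory to output $\otimes$ environment $\otimes$ memory. Regard the vector $(1\otimes\langle j|)V|i\rangle$ as a matrix $V_{ij}$, with rows indexed by the output and columns by the environment. Then $\|V_{ij}\|_2\le1$. Starting the memory in the identity operator produces
$$\bar\rho_L=\sum_{ij}(V^L)_{ij}(V^L)_{ij}^\dagger,\qquad\text{so}\qquad\pi_{\min}\bar\rho_L\le\rho_L\le\bar\rho_L .$$
The operator Cauchy–Schwarz inequality gives $\bar\rho_{L+L'}\le n\,\bar\rho_L\otimes\bar\rho_{L'}$. This recovers the factorisation inequality of Ref. [6]: for a constant $C$ depending on the models,
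$$\rho_{L+L'}\le C\rho_L\otimes\rho_{L'},\qquad\sigma_{L+L'}\le C\sigma_L\otimes\sigma_{L'}.\tag{S1}$$

Define the $N\times N$ transfer array $M_{ik,jl}=V_{ij}^\dagger W_{kl}$. By Hölder's inequality,
$$\|M\|\le N,\qquad\|M-M'\|\le N\left(\|V-V'\|_\infty+\|W-W'\|_\infty\right).\tag{S2}$$
The fidelity $F(\bar\rho_L,\bar\sigma_L)$ is the trace norm of a block matrix whose blocks are the entries of $M^L$. It therefore lies between the largest and the sum of their trace norms. Hence
$$\frac{\sqrt{\pi_{\min}\tilde\pi_{\min}}}N\,\|M^L\|\le F_L\le N\|M^L\|.\tag{S3}$$
Thus $R_F$ exists, $\lambda=\lambda(M)\le1$, and the lower bound in Eq. (1) holds.

## B: Proof of Theorem 2 and Corollary 2

We need a bound on $\|M^L\|$ that is uniform in $M$. For products of ordinary matrices, such a bound and the resulting Hölder continuity of the joint spectral radius are given in Ref. [14], following Ref. [15]. We follow the strategy used there, which starts from a norm built out of all products. The entries here are operators measured in trace norm, so we give a full proof.

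**Lemma 2.** *For every $N\times N$ array $M$, every $\Gamma\ge1$ and every $L\ge0$,*
$$\|M^L\|\le N^{5/2}\,\Gamma^{N-1}\left(\lambda(M)+2N^{5/2}\|M\|/\Gamma\right)^L .$$

*Proof.* Expanding $(A+X)^L$ and grouping terms by the number of factors $X$ shows that
$$\|A^L\|\le Kt^L\ \text{ for all }L\ge0\quad\Longrightarrow\quad\|(A+X)^L\|\le K(t+K\|X\|)^L.\tag{S4}$$

Fix $t>\lambda(M)$, and define a norm on $\mathbb C^N$ by
$$|u|=\sup_{k\ge0}t^{-k}\sum_a\|(M^ku)_a\|_1 .$$
For a contraction $Z$, let $B$ be the ordinary matrix with entries $\mathrm{Tr}[Z(M^L)_{ab}]$. The entries of $M^kBu$ are partial traces against $Z$ of those of $M^{k+L}u$. Such a partial trace does not increase the trace norm, so $|Bu|\le t^L|u|$.

John's theorem [16] provides an invertible $S$ with $\|Su\|_2\le|u|\le\sqrt N\|Su\|_2$. By the singular value decomposition we may take $S=\Delta U$, with $U$ unitary and $\Delta=\mathrm{diag}(d_1\ge\dots\ge d_N>0)$. Every entry of $SBS^{-1}$ has modulus at most $\sqrt Nt^L$. Maximising over $Z$, every entry of $SM^LS^{-1}$ has trace norm at most $\sqrt Nt^L$. With $A=UMU^\dagger$ and $K=N^{3/2}$, we obtain
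$$\|\Delta A^L\Delta^{-1}\|\le Kt^L,\qquad\|A\|\le N\|M\| .$$

The matrix $\Delta$ may be badly conditioned, so we cap its ratios. Let $\Delta'$ be positive diagonal with $d'_a/d'_{a+1}=\min(d_a/d_{a+1},\Gamma)$. Divide the indices into consecutive groups by cutting wherever $d_a/d_{a+1}>\Gamma$. Write $A=A_++A_-$, with $A_+$ block upper triangular and $A_-$ strictly block lower triangular.

On the entries of $A_-$, both $d_a/d_b$ and $d'_a/d'_b$ are at most $1/\Gamma$. So $\Delta A_-\Delta^{-1}$ and $\Delta'A_-\Delta'^{-1}$ both have norm at most $x=N\|M\|/\Gamma$. By Eq. (S4),
$$\|\Delta A_+^L\Delta^{-1}\|\le K(t+Kx)^L .$$
The array $A_+^L$ is block upper triangular, and $d'_a/d'_b\le d_a/d_b$ on its non-zero entries. The same bound therefore holds with $\Delta'$ in place of $\Delta$. Restoring $A_-$ by Eq. (S4) gives
$$\|\Delta'A^L\Delta'^{-1}\|\le K(t+2Kx)^L .$$
Removing $\Delta'$ costs a factor of at most $\Gamma^{N-1}$, and removing $U$ a factor of at most $N$. Finally, let $t\downarrow\lambda(M)$. ∎

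*Proof of Theorem 2.* By Eq. (S2) and Lemma 2,
$$\|M^L\|\le N^{5/2}\Gamma^{N-1}\left(\lambda+2N^{7/2}/\Gamma\right)^L.\tag{S5}$$
If $\lambda=0$, take $L=N$ and $\Gamma\to\infty$ to get $F_N=0$. Otherwise take $\Gamma=2N^{7/2}L/\lambda$. Equation (S3) and $(1+1/L)^L<3$ then give the upper bound in Eq. (1).

Put $\delta=\|V-V'\|_\infty+\|W-W'\|_\infty$. Equations (S2), (S4) and (S5) yield
$$\lambda'\le\lambda+2N^{7/2}/\Gamma+N^{7/2}\Gamma^{N-1}\delta .$$
For $0<\delta\le1$, choose $\Gamma=\delta^{-1/N}$. Exchanging the two pairs then gives Eq. (2), which is trivial for other $\delta$.

For optimality, we realise any sufficiently small $N\times N$ matrix $B$ as a transfer array. Take trivial environments and the output space $\mathbb C^{n^2}\oplus\mathbb C^{m^2}$. Let $V_{ij}=n^{-1/2}|ij\rangle$ in the first summand, and $\tilde V_{kl}=m^{-1/2}|kl\rangle$ in the second. Both are isometries that reset the memory to the maximally mixed state. Define
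$$(W_0)_{kl}=\sqrt n\sum_{ij}B_{ik,jl}|ij\rangle,\qquad W=W_0+\tilde V(1-W_0^\dagger W_0)^{1/2},$$
where the second formula uses ordinary operator products. When $\|W_0\|_\infty<1$, the map $W$ is an isometry depending smoothly on $B$, and $M=B$.

The memory evolution of $W$ sends every state to a positive definite one. It is therefore irreducible, since two distinct stationary states would have a singular stationary state in their span.

Now take $B=\theta(1+\Sigma)$, with $\theta>0$ small. Here $\Sigma$ is the nilpotent shift with $\delta\ge0$ added in the corner, so that $\Sigma^N=\delta\,1$. Then $\lambda=\theta(1+\delta^{1/N})$, while $W$ moves by $O(\delta)$. At $\delta=0$, Eq. (S3) shows that $F_L$ has order $L^{N-1}\theta^L$. ∎

*Proof of Corollary 2.* We combine a barycentric spanner [17] with a Kronecker lifting, as used for the joint spectral radius [18].

Treat $\ell$ steps as one. The blocked models have dilations with environments of dimension at most $J$. Section A used only that the stationary states are positive definite, so the new transfer array $M$ has $\lambda(M)=\lambda^\ell$. Let $\mathcal X$ be the span of its entries, of dimension $h\le N^2$. If $h=0$, return the zero matrix.

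Start with a Hilbert–Schmidt orthonormal basis of $\mathcal X$ divided by $\sqrt J$. Its elements $Y_1,\dots,Y_h$ have trace norm at most 1. Maximising a coordinate functional over the trace-norm unit ball of $\mathcal X$ is a semidefinite program. If the $j$th maximum exceeds 2, replace $Y_j$ by the maximiser and repeat.

Each replacement more than doubles the modulus of the determinant of the basis. This starts at $J^{-h/2}$ and never exceeds 1, by Hadamard's inequality. So we stop after at most $\frac h2\log J$ replacements. By the Hahn–Banach theorem, the coordinate functionals then have the form $\mathrm{Tr}[Z_j\,\cdot\,]$ with $\|Z_j\|_\infty\le2$.

Write $M=\sum_jB_j\otimes Y_j$, and let $\mu$ be the spectral radius of $\sum_jB_j\otimes\bar B_j$. For a word $w\in\{1,\dots,h\}^k$, let $B_w$ be the corresponding product. Gelfand's formula gives $(\sum_w\|B_w\|_2^2)^{1/k}\to\mu$. Testing against tensor products of the $Z_j$, and using the triangle inequality, we find
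$$2^{-k}\max_w|(B_w)_{ab}|\le\|(M^k)_{ab}\|_1\le\sum_w|(B_w)_{ab}| .$$
There are $h^k$ words, so $\sqrt\mu/(2\sqrt h)\le\lambda^\ell\le\sqrt{h\mu}$. Taking logarithms proves the claim. ∎

## C: Proof of Theorem 1, Lemma 1, and Corollary 1

We first check that $R_F$ meets the requirements. Requirements 1, 2, 4 and 6 follow from the properties of $F$. A dilation can be chosen continuously in the channel, by taking the square root of its Choi matrix. Requirement 5 thus follows from Eq. (2), even jointly in both models.

For requirement 3, equal processes clearly have $R_F=0$. Suppose instead that some observable on $\ell$ outputs has different means under $\mathcal P$ and $\mathcal Q$. The stationary state is unique, so the Cesàro means of the powers of the memory evolution converge to $X\mapsto\pi\,\mathrm{Tr}X$. Hence the covariances between the observable and its translates have Cesàro mean zero. The average of its translates therefore has variance tending to zero, under either process.

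By Chebyshev's inequality, measuring this average distinguishes the processes with vanishing error, so $F_L\to0$. The lower bound in Eq. (1) then forces $\lambda<1$, that is, $R_F>0$.

For the converse, let $R$ obey requirements 5 and 6. We begin by showing that exact simulation can be relaxed to an operator inequality.

**Lemma 3.** *For every $u>R(\mathcal P,\mathcal Q)$ there is an $\varepsilon_0\in(0,1)$ with the following property. Let $a,b,\mathcal P',\mathcal Q'$ be such that, for all large $k$, some channel $\Lambda$ satisfies*
$$(1-\varepsilon_0)^{ak}\Lambda(\rho_{ak})\le\rho'_{bk},\qquad(1-\varepsilon_0)^{ak}\Lambda(\sigma_{ak})\le\sigma'_{bk}.$$
*Then $bR(\mathcal P',\mathcal Q')\le au$.*

*Proof.* Enlarge the output space by two orthogonal flags $\#_P$ and $\#_Q$. This leaves $R$ unchanged, by requirement 6. Let $\mathcal P^\varepsilon$ emit $\#_P$ with probability $\varepsilon$, leaving its memory untouched, and otherwise take a step of $\mathcal P$. Define $\mathcal Q^\varepsilon$ likewise with $\#_Q$. The stationary states do not change, so these models are irreducible.

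Using requirement 5 twice, choose $\varepsilon_1,\varepsilon_2\in(0,1)$ with $R(\mathcal P^{\varepsilon_1},\mathcal Q^{\varepsilon_2})<u$. Put $\varepsilon_0=\min(\varepsilon_1,\varepsilon_2)$.

Given $ak$ outputs, test them for flags. If there are none, apply $\Lambda$. If $\#_P$ occurs, prepare the normalisation of
$$\rho'_{bk}-(1-\varepsilon_1)^{ak}\Lambda(\rho_{ak}).$$
This operator is positive, and its trace is exactly the probability of a flag under $\mathcal P^{\varepsilon_1}$. Otherwise $\#_Q$ occurs, and we prepare the analogous state for $\sigma'_{bk}$. This channel outputs exactly $\rho'_{bk}$ and $\sigma'_{bk}$ on the two flagged processes, so requirement 6 applies. ∎

The proof of Lemma 1 draws on two known devices. Step 1 uses an elementary abelian counterpart of the random purification channel [19]. Step 3 uses the zero-error list measurement of Refs. [20, 21]. That a mixture of quantum sources can be harder to discriminate than each of its components was shown in Ref. [22].

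*Proof of Lemma 1.* By requirement 5 in each argument and continuity of $F$, it suffices to treat positive definite $\rho',\sigma'$. Fix $\gamma\in(0,1]$ with $\rho',\sigma'\ge\gamma1$. By (M) and requirement 6, we may assume that $\rho,\sigma$ are diagonal on $\mathbb C^d$, with entries $p_x,q_x$. We may also assume $r(\rho,\sigma)<\infty$.

Take $u>r(\rho,\sigma)$, and let $\varepsilon_0$ be given by Lemma 3 for this memoryless pair. Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2>1-\varepsilon_0$. We will show that $r(\rho',\sigma')\le u$.

*Step 1: classical samples imitate pure states with unknown phases.* For $\theta\in[0,2\pi]^d$, let $\psi_\theta$ and $\phi_\theta$ be the projectors onto
$$\sum_x\sqrt{p_x}\,e^{i\theta_x}|x\rangle\qquad\text{and}\qquad\sum_x\sqrt{q_x}\,e^{i\theta_x}|x\rangle .$$
Let $\Lambda_L$ read a word of length $L$ and prepare the uniform superposition of all words with the same letter counts. Averaging over $\theta$ removes exactly the coherences between different counts. With normalised measure $d\theta$, this gives
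$$\Lambda_L(\rho^{\otimes L})=\int\psi_\theta^{\otimes L}d\theta,\qquad\Lambda_L(\sigma^{\otimes L})=\int\phi_\theta^{\otimes L}d\theta .$$

By compactness, choose $\theta^1,\dots,\theta^K$ so that each $\theta$ has an index $k$ for which $\|\psi_\theta-\psi_{\theta^k}\|_\infty$ and $\|\phi_\theta-\phi_{\theta^k}\|_\infty$ are at most $\gamma\varepsilon/d$. Define states
$$A_k=(1-\gamma\varepsilon)\psi_{\theta^k}+\frac{\gamma\varepsilon}d1,\qquad B_k=(1-\gamma\varepsilon)\phi_{\theta^k}+\frac{\gamma\varepsilon}d1 .$$
For that index, $A_k\ge(1-\varepsilon)\psi_\theta$ and $B_k\ge(1-\varepsilon)\phi_\theta$. Therefore, for every $L$,
$$\sum_kA_k^{\otimes L}\ge(1-\varepsilon)^L\Lambda_L(\rho^{\otimes L}),\qquad\sum_kB_k^{\otimes L}\ge(1-\varepsilon)^L\Lambda_L(\sigma^{\otimes L}).\tag{S6}$$

*Step 2: processes with a hidden label.* For $j=1,\dots,2K$, let the *tag* $\chi_j(\delta)$ be the pure state $\sqrt{1-\delta}\,|0\rangle+\sqrt\delta\,|j\rangle$. The process $\mathcal P_\delta$ stores a classical label $k\in\{1,\dots,K\}$ and acts as follows at each step:

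- with probability $1-\varepsilon$, it emits $A_k\otimes\chi_k(\delta)$ and keeps $k$;
- with probability $\varepsilon$, it emits a flag $\#_P$ and redraws $k$ uniformly.

Define $\mathcal Q_\delta$ in the same way from $B_k\otimes\chi_{K+k}(\delta)$ and $\#_Q$. These models are continuous in $\delta\in[0,1]$. They are irreducible for every $\delta$, including $\delta=0$, with a uniform stationary label.

The flag-free part of $L$ outputs of $\mathcal P_\delta$ is
$$\frac{(1-\varepsilon)^L}K\sum_kA_k^{\otimes L}\otimes\chi_k(\delta)^{\otimes L},\tag{S7}$$
and similarly for $\mathcal Q_\delta$. At $\delta=0$ all tags equal $|0\rangle$. Also, $(1-\varepsilon)^{2L}/K\ge(1-\varepsilon_0)^L$ for large $L$. By Eq. (S6), Lemma 3 applies with $a=b=1$ to the channel that performs $\Lambda_L$ and appends the tags. Thus
$$R(\mathcal P_0,\mathcal Q_0)\le u.\tag{S8}$$

*Step 3: any non-trivial tags leave only two candidates.* Consider $\mathcal P_\delta$ and $\mathcal Q_{\delta'}$ with $\delta,\delta'>0$. The $2K$ tags have pairwise overlaps in $[0,1)$. Their $L$-fold tensor powers therefore have overlaps $g_{jj'}\ge0$ that tend to zero for $j\ne j'$.

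Take an orthonormal basis indexed by the one- and two-element subsets of $\{1,\dots,2K\}$. For large $L$, the vectors
$$\Big(1-\sum_{j'\ne j}g_{jj'}\Big)^{1/2}|\{j\}\rangle+\sum_{j'\ne j}\sqrt{g_{jj'}}\,|\{j,j'\}\rangle$$
have the same Gram matrix as these tensor powers. An isometry on the tags, followed by a measurement in this basis, thus returns a list of at most two indices that always contains the true one.

For any $k,l$, the vectors defining $\psi_{\theta^k}$ and $\phi_{\theta^l}$ have overlap of modulus at most $\sum_x\sqrt{p_xq_x}<F(\rho',\sigma')$. By (U), a channel $\Theta_{kl}$ takes them to $\rho'$ and $\sigma'$. Since $\rho',\sigma'\ge\gamma1$,
$$\Theta_{kl}(A_k)\le(1+\varepsilon)\rho',\qquad\Theta_{kl}(B_l)\le(1+\varepsilon)\sigma' .$$

Given $L$ outputs, test for flags. If there are none, measure the tags and proceed according to the list:

- if all its indices are at most $K$, prepare $\rho'^{\otimes L}$;
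- if all exceed $K$, prepare $\sigma'^{\otimes L}$;
- if it is $\{k,K+l\}$, apply $\Theta_{kl}^{\otimes L}$ to the remaining systems.

Given the label, the tags are independent of the remaining systems. So this procedure maps the operator (S7) to one bounded by
$$(1-\varepsilon)^L(1+\varepsilon)^L\rho'^{\otimes L}\le\rho'^{\otimes L}.$$
The corresponding bound holds for $\mathcal Q_{\delta'}$ and $\sigma'^{\otimes L}$. When a flag occurs, prepare the missing remainder as in Lemma 3. The outputs are then exactly $\rho'^{\otimes L}$ and $\sigma'^{\otimes L}$, so requirement 6 gives
$$R(\mathcal P_\delta,\mathcal Q_{\delta'})\ge r(\rho',\sigma').$$
Let $\delta'\to0$ and then $\delta\to0$. Requirement 5 and Eq. (S8) give $r(\rho',\sigma')\le u$. ∎

*Proof of uniqueness in Theorem 1.* Regrouping outputs is reversible, so requirement 6 gives $r(\rho^{\otimes a},\sigma^{\otimes a})=a\,r(\rho,\sigma)$. Take two pairs of states with fidelities $F,F'\in(0,1)$ and values $r,r'$. Lemma 1 shows that $F'^b>F^a$ implies $br'\le ar$. Letting $a/b$ decrease to $\log F'/\log F$, and then exchanging the pairs, we obtain
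$$r(\rho,\sigma)=-\tfrac c2\log F(\rho,\sigma)\tag{S9}$$
with a single constant $c\in[0,\infty]$.

Requirement 3 gives $c>0$ and $r(\rho,\rho)=0$. Continuity at $\sigma=\rho$ then gives $c<\infty$. Lemma 1 forces $r=\infty$ when $F=0$. So Eq. (S9) holds for all pairs of states.

Now let $\mathcal P,\mathcal Q$ be arbitrary. If $0<x<\lambda$, then $x^L\le F_L$ for large $L$. By (U), $L$ copies of two pure states with overlap $x$ can be converted into $\rho_L$ and $\sigma_L$. Hence $R(\mathcal P,\mathcal Q)\le-\frac c2\log x$. Letting $x\uparrow\lambda$ gives $R\le cR_F$, which is trivial if $\lambda=0$.

For the reverse inequality, suppose $R(\mathcal P,\mathcal Q)<u$ and take $\varepsilon_0$ from Lemma 3. Whenever $C(1-\varepsilon_0)^\ell\le1$, Eq. (S1) gives
$$(1-\varepsilon_0)^{\ell k}\rho_{\ell k}\le\rho_\ell^{\otimes k},\qquad(1-\varepsilon_0)^{\ell k}\sigma_{\ell k}\le\sigma_\ell^{\otimes k}.$$
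Apply Lemma 3 with $a=\ell$, $b=1$ and the identity channel. Together with Eq. (S9), it yields $-\frac c2\log F_\ell\le\ell u$. Letting $\ell\to\infty$ gives $cR_F\le u$, and so $cR_F\le R$. ∎

*Proof of Corollary 1.* For contractive $D$, the quantity $-\log[1-D(\rho_L,\sigma_L)^2]$ is non-decreasing in $L$. The upper limit defining $R_D$ can therefore be taken along the multiples of any integer. Requirement 6 follows, and Theorem 1 gives the first claim.

For the trace distance, the standard bounds $1-F\le D\le\sqrt{1-F^2}$ hold. For the Hellinger distance, we have $F^2\le\mathrm{Tr}\sqrt\rho\sqrt\sigma\le F$. In both cases $R_F\le R_D\le2R_F$, so requirements 1–4 hold. Both distances are contractive.

Both rates equal $2R_F$ on memoryless pure states. Both equal $R_F$ on the memoryless classical pair $(x,1-x,0)$, $(x,0,1-x)$. Neither is a multiple of $R_F$, so both violate requirement 5. ∎

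## D: Classical processes and the proof of Theorem 3

Let $Z_L(s)=\sum_{|w|=L}P(w)^sQ(w)^{1-s}\le1$. With the convention $0^0=0$, this is continuous on $[0,1]$. By Eq. (S1), $CZ_L$ is submultiplicative. So $E$ exists on $[0,1]$, and
$$2^{-LE(s)}\le CZ_L(s).\tag{S10}$$
The profile is non-negative, and concave by Hölder's inequality. Non-zero word probabilities are at least exponential in $-L$. Thus $E$ is finite everywhere, unless the supports are eventually disjoint, in which case $E\equiv\infty$.

Let $P(w,j|i)$ be the probability of emitting $w$ and reaching hidden state $j$ from $i$. Let $\mu_\ell(s)$ be the spectral radius of the matrix with entries
$$\sum_{|w|=\ell}P(w,j|i)^sQ(w,l|k)^{1-s},$$
indexed by $(ik,jl)$. Expand the probabilities of a word of length $h\ell$ over the hidden states at the block boundaries, and use $(\sum_{1}^{J}x_i)^s\le\sum_1^J x_i^s\le J(\sum_1^J x_i)^s$. As $h\to\infty$, this gives
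$$2^{-\ell E(s)}\le\mu_\ell(s)\le N2^{-\ell E(s)} .$$
Hence $\mu_\ell^{1/\ell}\to2^{-E}$ uniformly in $s$ and in the models. It follows that $E(s)$ is jointly continuous in the models for each $s\in(0,1)$. For fixed models it is also continuous in $s\in[0,1]$.

Channels cannot decrease $Z_L(s)$. So every $G$ obeying (i) and (ii) defines a jointly continuous measure that satisfies requirement 6.

For the converse we use an approximate form of the Rényi criterion for large-sample dominance [10].

**Lemma 4.** *Let $p,q,p',q'$ be finite distributions, with $p',q'$ strictly positive, and let $\beta\ge1$. Suppose $\sum p^sq^{1-s}\le\beta\sum p'^sq'^{1-s}$ for all $s\in(0,1)$. Then there are channels $\Lambda_j$ with*
$$\Lambda_j(p^{\otimes j})\le\beta^j2^{o(j)}p'^{\otimes(j+1)},\qquad\Lambda_j(q^{\otimes j})\le\beta^j2^{o(j)}q'^{\otimes(j+1)} .$$

*Proof.* We have
$$-\log\sum p^sq^{1-s}=\min_\tau\left[sD_{KL}(\tau\|p)+(1-s)D_{KL}(\tau\|q)\right].$$
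Let $\tau$ be a type, that is, an empirical distribution, with both divergences finite. For each $s\in[0,1]$, the minimum over $\tau'$ of
$$s\left[D_{KL}(\tau'\|p')-D_{KL}(\tau\|p)\right]+(1-s)\left[D_{KL}(\tau'\|q')-D_{KL}(\tau\|q)\right]$$
is at most $\log\beta$, the endpoints following by continuity. The expression is convex in $\tau'$ and affine in $s$. By the minimax theorem, a single $\tau'$ makes both brackets at most $\log\beta$. If $D_{KL}(\tau\|p)=\infty$, take $\tau'=q'$ instead. If only the other divergence is infinite, take $\tau'=p'$.

Round $\tau'$ to a type of length $j+1$, which changes its divergences by $o(1)$ uniformly. On an input of type $\tau$, output a uniformly random word of the rounded type. There are polynomially many types, and the class of $\tau$ has probability $2^{-jD_{KL}(\tau\|p)}$ up to a polynomial factor [23]. The same estimate for $q,p',q'$ gives the bounds. ∎

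*Proof of (i).* Let $R$ be jointly continuous and obey requirement 6, and suppose $aE\ge bE'$. We show that $aR(\mathcal P,\mathcal Q)\ge bR(\mathcal P',\mathcal Q')$. If $E\equiv\infty$, the source can be identified with certainty, and requirement 6 applies directly.

Otherwise, suppose $R(\mathcal P,\mathcal Q)<u$. Lemma 3 holds classically, with the same proof. Put $\kappa=-\log(1-\varepsilon_0)$.

Perturb $\mathcal P',\mathcal Q'$ to $\mathcal P'',\mathcal Q''$ as follows: with probability $\zeta>0$, emit a uniform symbol and move to a uniform hidden state. Word probabilities fall by at most a constant times $(1-\zeta)^L$. So $bE''\le aE+\kappa/4$ for all small $\zeta$. After any word, every hidden state now has conditional probability bounded below. Hence $P''(w)P''(w')\le C'P''(ww')$ for a constant $C'$, and likewise for $Q''$.

Let $t$ run through the powers of two. Then $(CZ_{at})^{1/t}$ decreases to $2^{-aE}$, uniformly on $[0,1]$ by Dini's theorem. Using Eq. (S10) for the perturbed pair, we get for large $t$ and all $s\in(0,1)$
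$$Z_{at}(s)\le2^{-t(aE(s)-\kappa/8)}\le2^{-t(bE''(s)-3\kappa/8)}\le2^{t\kappa/2}Z''_{bt}(s).$$
Fix such a $t$ with $CC'\le2^{t\kappa/4}$.

Given $ak$ symbols, keep $j=\lfloor k/t\rfloor$ blocks of length $at$. Apply Lemma 4 with $\beta=2^{t\kappa/2}$ to obtain $j+1$ blocks of length $bt$, and truncate to $bk$ symbols. By Eq. (S1) and the reverse inequality just noted, the output laws are bounded by those of $\mathcal P''$ and $\mathcal Q''$ times
$$(CC'\beta)^j2^{o(j)}\le2^{\kappa ak}$$
for large $k$. Lemma 3 gives $bR(\mathcal P'',\mathcal Q'')\le au$. Now let $\zeta\to0$ and $u\downarrow R(\mathcal P,\mathcal Q)$.

Taking $a=b=1$ shows that $R$ depends only on the profile. Thus $R=G(E)$, and (i) holds. ∎

*Proof of (ii).* Let $E_j\to E$ pointwise on $(0,1)$, where $E$ is the profile of $(\mathcal P,\mathcal Q)$. By concavity and non-negativity, the convergence is uniform on compact subintervals, also when $E\equiv\infty$.

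We first show $\limsup G(E_j)\le G(E)$. This follows from (i) if $E\equiv\infty$, so let $E$ be finite. For $s<s_0<\frac12$, concavity gives
$$E_j(s)\le E_j(s_0)+|E_j(s_0)-E_j(2s_0)|,$$
and there is a similar bound near 1. Since $E$ is continuous on $[0,1]$, for each $\varepsilon\in(0,1)$ we eventually have $E_j\le E-\log(1-\varepsilon)$ on all of $(0,1)$. The right side is the profile of the flagged pair from Lemma 3. So $\limsup G(E_j)\le R(\mathcal P^\varepsilon,\mathcal Q^\varepsilon)$, which tends to $G(E)$ as $\varepsilon\to0$.

For the lower bound, replace each output symbol of both processes by a uniform one with probability $\zeta$. The resulting profile satisfies $E_\zeta\le E$. Likelihood ratios are now at most $(d/\zeta)^L$, so $E_\zeta(s)\le\min(s,1-s)\log(d/\zeta)$.

Fix a rational $\vartheta\in(0,1)$. We claim that $E_j\ge\vartheta E_\zeta$ for large $j$. This is trivial if $E_\zeta\equiv0$. Otherwise $E_\zeta>0$ on $(0,1)$, and $E_\zeta(s)/s$ increases to a finite limit $v$ as $s\downarrow0$. Choose $s_0$ with $E_\zeta(s_0)/s_0>\vartheta v$. For large $j$ and all $s\le s_0$,
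$$E_j(s)\ge sE_j(s_0)/s_0\ge\vartheta vs\ge\vartheta E_\zeta(s).$$
The same argument applies near 1, and uniform convergence covers the remaining interval.

By (i), $\liminf G(E_j)\ge\vartheta G(E_\zeta)$. Let $\vartheta\to1$ and $\zeta\to0$, using joint continuity of $R$. ∎

## E: Example of a discontinuous divergence rate

Let $\mathcal P$ be a Markov chain on $\{a,b,c,\#_P\}$, and let $\mathcal Q(\delta)$ be one on $\{a,b,c,\#_Q\}$, with $0\le\delta\le\frac18$. The transition probabilities among the shared symbols are:

| | $a\to a$ | $a\to b$ | $a\to c$ | $c\to b$ | $b\to b$ |
|---|---|---|---|---|---|
| $\mathcal P$ | $1/2$ | $1/8$ | $1/8$ | $1/4$ | $1/8$ |
| $\mathcal Q(\delta)$ | $1/8$ | $\delta$ | $\delta$ | $1/4$ | $1/2$ |

All remaining probability leads to the chain's own flag. From the flag, the chain moves to each of $a,b,c$ with a small fixed probability $\gamma$, and otherwise stays. Both chains are irreducible and aperiodic for every $\delta$.

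For the total variation distance, $1-D=\sum_w\min[P(w),Q(w)]$. The words $a^L$, $b^L$, $cb^{L-1}$ and $a^{L-1}c$ together contribute a positive constant times $8^{-L}$ for large $L$. At $\delta=0$ there are no other common words.

For $\delta>0$ there are also the words $a^{i+1}b^{j+1}$ with $i+j=L-2$, and $a^{i+1}cb^{j+1}$ with $i+j=L-3$. Each contributes
$$16\cdot4^{-L}\min\left(\tfrac18\pi_a2^{i-j},\ \delta\tilde\pi_a2^{j-i}\right).$$
Between them, the two families realise each integer $i-j$ of modulus at most $L-2$ exactly once. Hence
$$1-D\sim16\cdot4^{-L}\sum_{k\in\mathbb Z}\min\left(\tfrac18\pi_a2^k,\ \delta\tilde\pi_a2^{-k}\right).$$

The stationary weights of $a,b,c$ are $O(\gamma)$. For small $\gamma$, every member of the family therefore obeys $1-D\sim\alpha e^{-\eta L}$ with $0<\alpha\le1$. Nevertheless, $R_D=1$ for all $\delta>0$, while $R_D=\frac32$ at $\delta=0$.
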